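# Averaging Clusterings – how many draws does a consensus need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many independent draws of a random clustering are needed to summarize it by a single clustering, when the summary is judged by its expected variation of information (VI) to a new draw. For the Mirkin metric, a constant number of draws is known to suffice. We show that for VI the number must grow with the number of clusters, but only slowly. If every draw has at most $K$ clusters, then $C(\epsilon)\log K$ draws suffice to come within $\epsilon\log K$ bits of the best summary in expectation, on a data set of any size. The constant $C(\epsilon)$ is exponential in a power of $1/\epsilon$, and the rule exactly minimizes a slightly reweighted average VI. We also prove an impossibility result: for a small fixed $\epsilon$, and data sets that grow with $K$, every rule needs more draws than any power of $\log\log K$. The gap between the bounds remains open. However, an upper bound $O_\epsilon((\log K)^c)$, with one $c<1$ for all $\epsilon$, would improve the known lower bounds for locally decodable codes.

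*Key words:* Consensus clustering; Information theory; Locally decodable codes; Sample size; Variation of information

## 1 Introduction

Many clustering procedures return a different partition each time they are run. The usual remedy is to collect several runs and report their *consensus*, the clustering closest to them on average. Meilă [13] named this task among the reasons for wanting a metric on clusterings. The variation of information introduced there has become a standard choice for it [15,17].

How many runs should one collect? The consensus is fitted to the runs at hand, but it is meant to represent the runs that were not seen. The space of clusterings is very large, so there is room for overfitting.

For the Mirkin metric, a number of runs depending only on the desired accuracy is enough [2]. The Mirkin metric and VI are both aligned with the lattice of partitions, and their axioms in [13] differ only in weights and scale. One might expect VI to behave in the same way. It does not.

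Suppose that the runs are independent and have at most $K$ clusters each. Let $m(K,\epsilon)$ be the number of runs needed, in the worst case, for an expected excess VI of at most $\epsilon\log K$. We prove that

$$(\log\log K)^c\;\le\;m(K,\epsilon)\;\le\;2^{O(\epsilon^{-3}\log(2/\epsilon))}\log K. \tag{1}$$

The upper bound holds for all $K\ge2$ and $0<\epsilon\le1$. The lower bound holds for $\epsilon$ below an absolute constant, for every $c$, and for $K$ large enough in terms of $c$.

Section 2 reviews earlier work and section 3 defines a consensus rule. Section 4 analyzes the rule. Its main tool replaces a fitted clustering by a soft clustering that depends very little on the sample. Section 5 presents the impossibility result and section 6 concludes. The proofs are in the appendix.

## 2 Related work

Let $D$ be a data set of $n$ points and $\omega$ a uniformly chosen point of $D$. We identify a clustering $\mathcal C$ with the label $\mathcal C(\omega)$, and write $\hat1$ for the clustering with one cluster. Logarithms are in base 2, and the standard properties of entropy [6] are used freely. We have

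$$VI(\mathcal C,\mathcal W)=H(\mathcal C|\mathcal W)+H(\mathcal W|\mathcal C)=H(\mathcal W)+2H(\mathcal C|\mathcal W)-H(\mathcal C). \tag{2}$$

### *2.1 Consensus from a sample*

The Mirkin metric is a sum over pairs of points, and each pair can be treated separately. Azgor et al. [2, Lemma 2.5] show that the Mirkin consensus of $\lceil25/\epsilon^2\rceil$ draws is within a factor $1+\epsilon$ of the optimum in expectation, for every $n$ and $K$.

For VI, Wade and Ghahramani [17] and Rastelli and Friel [15] compute a consensus of posterior draws. Dahl, Johnson and Müller [7] give unequal weights to the two conditional entropies in (2); the rule below uses their loss. Jain [10] studies the consistency of consensus clusterings on a fixed data set. A union bound over all clusterings gives a sample size of $O(\epsilon^{-2}n\log n)$. We know of no earlier bound for VI that is logarithmic in $K$, and of no lower bound that grows with $K$ at fixed $\epsilon$.

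### *2.2 Sources of the methods*

Bounding overfitting by mutual information follows Xu and Raginsky [18], in the form given by Steinke and Zakynthinou [16]. Conditionally independent copies of a variable come from Zhang and Yeung [20]. Soft clusterings are made hard by a theorem of Li and El Gamal [12]. The greedy construction in section 4.2 was suggested by the Harder–Narasimhan filtration [9] and by the log-density method for dense subgraphs [3].

The lower bound uses a point and a line through it, a classical example of mutual information that cannot be extracted [5]. A link between locally decodable codes and the failure of sampling was found, for smooth functions on the cube, by Briët, Dvir and Gopi [4].

## 3 The consensus rule

A *$K$-ensemble* is a probability distribution $\pi$ on the clusterings of $D$ with at most $K$ clusters. The *risk* of a clustering $\mathcal W$ is

$$R(\mathcal W)=\mathbb E_{\mathcal C\sim\pi}\,VI(\mathcal C,\mathcal W).$$

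Let $R^*$ be its minimum over all clusterings, with any number of clusters. Taking $\mathcal W=\hat1$ shows that $R^*\le\log K$. It is therefore natural to measure errors in units of $\log K$, as in the normalized VI of [13, section 5].

A *rule* maps $m$ independent draws from $\pi$ to a clustering $\widehat{\mathcal W}$, possibly at random. We define $m(K,\epsilon)$ as the least $m$ such that, on every data set, some rule achieves

$$\mathbb E\,R(\widehat{\mathcal W})\le R^*+\epsilon\log K\qquad\text{for every $K$-ensemble.}$$

For $0<\gamma\le1/2$, the rule $\mathcal A_\gamma$ is as follows. Given $\mathcal C_1,\dots,\mathcal C_m$, choose $\lambda$ uniformly in $[2,2+\gamma]$ and return the clustering that minimizes

$$H(\mathcal W)+\frac\lambda m\sum_{i=1}^mH(\mathcal C_i|\mathcal W). \tag{3}$$

Ties are broken by a fixed order. By (2), the value $\lambda=2$ would give the ordinary VI consensus. The small random increase makes it unlikely that $\lambda$ falls where the minimizer changes abruptly.

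## 4 Properties of the rule

### *4.1 A first bound*

The entropy of a draw inside a consensus cluster can be estimated from about $K$ points of that cluster. These points reveal only $O(K\log K)$ bits about the sample. This already removes the dependence on $n$.

**Property 1 Independence of $n$.** *Let $K\ge2$ and $m\ge18\gamma^{-3}K\log K$. For every $K$-ensemble, the rule $\mathcal A_\gamma$ satisfies $\mathbb E\,R(\widehat{\mathcal W})\le R^*+5\gamma\log K$.*

To do better, we cannot afford to estimate those entropies point by point.

### *4.2 Replacing a clustering by hints*

The next property concerns arbitrary random variables. In our application, $S$ consists of the sample and the fitted cluster of $\omega$. The variable $\theta$ selects one of the draws, and $Y$ is the label of $\omega$ in that draw. We write $\langle x\rangle$ for the average of $x_0,\dots,x_{T-1}$.

**Property 2 Short hints.** *Let $\omega,S,\theta$ be finitely valued, with $\theta$ and $\omega$ independent given $S$. Let $Y$ be a function of $(\omega,\theta)$. Assume, for some $\ell\ge1$, that*

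$$I(\omega;S)\le3\ell,\qquad I(\theta;S)\le1,\qquad H(Y|\theta)\le\ell.$$

*For every integer $T\ge2$ there are finitely valued variables $U_0,\dots,U_{T-1}$, jointly independent of $\theta$ given $(\omega,S)$, such that the quantities*

$$a_j=H(\omega|U_j)-H(\omega|S),\qquad b_j=H(Y|U_j,\theta)-H(Y|S,\theta),\qquad p_j=I(\omega;U_j|S)$$

*satisfy:*

*(a) $I(\omega,U_j;S)\le T3^T\ell$ for every $j$;*

*(b) $\langle a\rangle\ge0$ and $\langle b\rangle\le\frac13\langle a\rangle+2\ell/T$;*

*(c) $\langle p\rangle\le2\langle|a|\rangle$.*

We call the $U_j$ *hints*. A hint can be viewed as a soft clustering of the data. By (b), a randomly chosen hint does almost as well as $S$ in (3): it is at least as coarse, and its extra coarseness pays for nearly all its loss in predicting $Y$. By (a), it reveals only $O_T(\ell)$ bits about $S$, however large $H(S)$ may be.

### *4.3 The logarithmic bound*

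Hints reveal too little about the sample to overfit it. The random choice of $\lambda$ forces $a_j$ and $b_j$ to be small on average, and then (c) shows that the hints are close to the fitted clustering. Hence the fitted clustering cannot overfit by much either.

**Property 3 Logarithmically many draws suffice.** *There is an absolute constant $\alpha$ with the following property. Let $K\ge2$, $0<\gamma\le1/2$ and*

$$m\ge2^{\alpha\gamma^{-3}\log(1/\gamma)}\log K.$$

*For every $K$-ensemble on every data set, the rule $\mathcal A_\gamma$ satisfies $\mathbb E\,R(\widehat{\mathcal W})\le R^*+400\gamma\log K$.*

Taking $\gamma=\epsilon/400$ gives the upper bound in (1). Taking $K=n$ covers all ensembles, so $O_\epsilon(\log n)$ draws always suffice for an error of $\epsilon\log n$.

## 5 An impossibility result

### *5.1 Hiding a code in an ensemble*

A *$(t,\delta,\eta)$-code* of length $M$ for $k$ bits is a map $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^M$ with the following property. For each $i\le k$ there is a family $\mathcal M_i$ of $M'=\lceil\delta M\rceil$ disjoint $t$-element sets of positions such that, for uniform $\sigma$ and every $B\in\mathcal M_i$,

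$$\Pr\Big[\bigoplus_{v\in B}\mathrm{Enc}(\sigma)_v=\sigma_i\Big]\ge\frac12+\eta.$$

This is the normal form of a locally decodable code. Any binary $t$-query locally decodable code with constant noise rate and constant advantage yields such a code, with constant $\delta,\eta>0$ and length larger by a constant factor ([19, Lemma 6.2]; see [1, Fact 2.4]).

Fix a code and a prime $q$. A *flag* is a point of the plane $\mathbb F_q^2$ together with a non-vertical line through it. Let $D$ consist of all sequences $\omega=((P_v,L_v))_{v\le M}$ of flags, so that $n=q^{3M}$. Put

$$A_v^0=P_v,\quad f_v^0=\text{slope of }L_v,\qquad A_v^1=L_v,\quad f_v^1=\text{abscissa of }P_v.$$

For $h\in\{0,1\}$, the pair $(A_v^h,f_v^h)$ parametrizes the flags bijectively, and $A_v^{1-h}$ determines $f_v^h$.

A *labeling* $\beta\in\{0,1\}^M$ defines the clustering $\mathcal W_\beta(\omega)=(A_v^{\beta_v})_v$. The two constant labelings give $\mathcal P=(P_v)_v$ and $\mathcal L=(L_v)_v$.

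For $i\le k$ and $\psi\in\{0,1\}^t$, the *test* $\mathcal Z_{i,\psi}$ is the clustering whose label records:

- the whole flag at each position not covered by $\mathcal M_i$;
- for each $\{v_1<\dots<v_t\}\in\mathcal M_i$ and each $j\le t$, the values $A_{v_j}^{\psi_j}$ and $f_{v_j}^{\psi_j}-f_{v_1}^{\psi_1}$.

For a message $\sigma$, the ensemble $\pi_\sigma$ returns $\mathcal P$, $\mathcal L$, $\hat1$ or a test, with probabilities $\frac13,\frac13,\frac16,\frac16$. The test has $i$ uniform and $\psi$ uniform among the strings of parity $\sigma_i$. Let $\nu_{i,\psi}(\beta)$ count the sets of $\mathcal M_i$ on which $\beta$ reads $\psi$.

**Property 4 A consensus must choose a labeling.** *Under $\pi_\sigma$,*

$$R(\mathcal W_\beta)=R_0-\frac{\log q}3\,\mathbb E_{i,\psi}\,\nu_{i,\psi}(\beta), \tag{4}$$

*where $R_0$ depends on neither $\sigma$ nor $\beta$. Moreover, for every clustering $\mathcal W$ there is a random labeling $\beta$, whose law does not depend on $\sigma$, such that*

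$$R(\mathcal W)\ge\mathbb E_\beta\,R(\mathcal W_\beta)-\tfrac23M. \tag{5}$$

The codeword $\mathrm{Enc}(\sigma)$ is a good labeling for most $\sigma$ in the examples below. Each draw, however, reveals at most one bit of $\sigma$.

### *5.2 Lower bounds*

**Property 5 Codes force draws.** *Fix $t,\delta,\eta$ and let $\epsilon_0=\eta\delta2^{-t}/40$. There is a constant $\alpha_0=\alpha_0(t,\delta,\eta)$ with the following property. Suppose that a $(t,\delta,\eta)$-code of length $M$ for $k$ bits exists, and that $\log K\ge\alpha_0M$. Then there is a data set of at most $K$ points on which every rule using at most $\eta k$ draws has, for some ensemble,*

$$\mathbb E\,R(\widehat{\mathcal W})>R^*+\epsilon_0\log K\ge(1+\epsilon_0)R^*.$$

*In particular, $m(K,\epsilon_0)>\eta k$.*

**Property 6 No bounded number of draws is enough.**

*(a) $m(K,1/640)\ge\frac12\log\log K-O(1)$.*

*(b) There is an absolute $\epsilon_1>0$ such that, for every $c$, $m(K,\epsilon_1)\ge(\log\log K)^c$ for all sufficiently large $K$.*

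*(c) Suppose that, for some $0<c<1$, $m(K,\epsilon)=O_\epsilon((\log K)^c)$ for every $\epsilon>0$. Then, for every fixed $t$, binary $t$-query locally decodable codes with constant noise rate and advantage have length $\Omega(k^{1/c})$.*

The best length bounds that we know of have order $k^{t/(t-2)}$, up to logarithmic factors (see [11] for even $t$ and [1] for $t=3$). This exponent tends to 1. Thus (c) shows that lowering the exponent of $\log K$ in Property 3 would be a new result on codes.

Conversely, shorter binary codes improve (b) through Property 5. We use Efremenko's codes [8]; shorter locally decodable codes have recently been announced in [21].

There is also an axiomatic reading. By [13, Property 13], a criterion that is aligned with the lattice, convexly additive, and has a non-decreasing scale is a multiple of VI. Hence no nonzero criterion of this kind lets a bounded number of draws achieve the ratio $1+1/640$ on all data sets. The Mirkin metric escapes because its additivity axiom has quadratic weights.

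## 6 Concluding remarks

At a fixed small normalized accuracy, the number of draws needed for a VI consensus is bounded independently of the number of data points. It is unbounded in the number of clusters, but at most logarithmic in it.

The results have limits. The two sides of (1) do not match, and the constants in both are far too large for practical use. The upper bound concerns additive error and independent draws. It does not give a factor $1+\epsilon$ when $R^*$ is much smaller than $\log K$, and it says nothing about the cost of minimizing (3).

We do not know whether the dependence on $1/\epsilon$ can be made polynomial, or whether the ordinary consensus, with $\lambda=2$, has the same guarantee.

## Proofs

**The setting for Properties 1 and 3** Put $\ell=\log K\ge1$. Draw a table of $2m$ independent clusterings $\mathcal C_{i,h}$ from $\pi$, with $i\le m$ and $h\in\{0,1\}$. Choose $J\in\{0,1\}^m$ uniformly and give the rule the draws $\mathcal C_{i,J_i}$.

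Fix the table and $\lambda$, and call the output $\widehat{\mathcal W}_J$. Information quantities now refer to the independent variables $J$, $\omega$ and a uniform index $\iota\le m$. Define

$$S=(J,\widehat{\mathcal W}_J(\omega)),\qquad\theta=(\iota,J_\iota),\qquad Y=\mathcal C_{\iota,J_\iota}(\omega),\qquad Y'=\mathcal C_{\iota,1-J_\iota}(\omega),$$

$$e=H(Y|S,\theta),\qquad e'=H(Y'|S,\theta).$$

Thus $e$ and $e'$ are the average values of $H(\mathcal C|\widehat{\mathcal W}_J)$ over the seen and the unseen draws. Comparing the minimizer of (3) with $\hat1$ gives

$$I(\omega;S)=\mathbb E_JH(\widehat{\mathcal W}_J)\le\lambda\ell\le3\ell.$$

Also $I(\theta;S)=1$ and $H(Y|\theta)\le\ell$, so the assumptions of Property 2 hold.

Now average over the table and $\lambda$. By (2),

$$\mathbb E\,R(\widehat{\mathcal W})+\mathbb E\,H(\mathcal C)=\mathbb E[I(\omega;S)+2e'].$$

Comparing the minimizer of (3) with a minimizer of the risk gives

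$$\mathbb E[I(\omega;S)+\lambda e]\le R^*+\mathbb E\,H(\mathcal C)+\gamma\ell.$$

Since $\lambda\ge2$, it follows that

$$\mathbb E\,R(\widehat{\mathcal W})-R^*\le\gamma\ell+2\,\mathbb E(e'-e). \tag{6}$$

**Lemma 7** *Let $O$ be finitely valued, and let $d_i$ be the total variation distance between its laws given $J_i=0$ and given $J_i=1$. Then $\frac1m\sum_id_i\le\sqrt{2I(O;J)/m}$.*

**Proof** Pinsker's inequality gives $I(O;J_i)\ge d_i^2/2$. The bits $J_i$ are independent, so $\sum_iI(O;J_i)\le I(O;J)$. Apply the Cauchy–Schwarz inequality.

**Proof of Property 1** Given $S$, let $O$ consist of $N$ independent uniform points of the cluster that $S$ names. Then

$$I(O;J)\le I(O;S)\le N\,I(\omega;S)\le3N\ell.$$

Consider the empirical entropy of the labels of $\mathcal C_{i,h}$ on $O$. It is a function of $O$ with values in $[0,\ell]$. Given $S$, its mean is at most the true entropy on the cluster and falls short of it by at most $\log(1+K/N)$ [14]. Indeed, the shortfall is the expected relative entropy of the empirical label distribution to the true one. This is at most $\log(1+\mathbb E\chi^2)$, and $\mathbb E\chi^2\le K/N$.

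The means of this function given $J_i=0$ and given $J_i=1$ differ by at most $d_i\ell$. By Lemma 7,

$$e'-e\le\log(1+K/N)+\ell\sqrt{6N\ell/m}.$$

For $N=\lceil2K/\gamma\rceil\le3K/\gamma$, each term is at most $\gamma\ell$. The claim follows from (6).

**Proof of Property 2**

*Construction.* For $0\le j\le T$, let $\kappa_j=3^{j-T}/T$ and

$$F_j(U)=\frac jTH(\omega|U)-H(\omega|S,U)+\kappa_jI(S;U).$$

An *extension* of $U$ is a pair $(U,X)$, where $X$ is any finitely valued variable defined jointly with $(\omega,S,U)$.

Let $U_0$ be constant; it minimizes $F_0$. For $1\le j<T$, choose an extension $U_j$ of $U_{j-1}$ such that $F_j(U_j)\le F_j(U_{j-1})$ and $F_j(U_j)$ is within $\kappa_j$ of the infimum over all extensions of $U_{j-1}$. Finally let $U_T=(U_{T-1},\omega)$. Then

$$F_T(U_T)-F_T(U_{T-1})=(\kappa_T-1)\,I(\omega;S|U_{T-1})\le0.$$

Take all the $U_j$ independent of $\theta$ given $(\omega,S)$. Then $\theta$ is independent of $(\omega,U_T)$ given $S$. Write

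$$u_j=H(\omega|U_j),\qquad v_j=H(\omega|S,U_j),\qquad c_j=I(S;U_j),$$

$$y_j=H(Y|U_j,\theta),\qquad z_j=H(Y|S,U_j,\theta).$$

Note that $u_T=v_T=y_T=z_T=c_0=0$ and that $c_j$ is non-decreasing.

*The entropy of $\omega$.* Let $Q_l=\sum_{j=1}^l\kappa_j(c_j-c_{j-1})\ge0$. Summing the inequalities $F_j(U_j)\le F_j(U_{j-1})$ over $1\le j\le l$ gives

$$v_0-v_l+Q_l\le\frac1T\sum_{j=0}^{l-1}(u_j-u_l). \tag{7}$$

For $l<T$ this implies $p_l\le\langle|a|\rangle+|a_l|$, which proves (c). For $l=T$ it gives

$$0\le Q_T\le\langle a\rangle\le a_0=I(\omega;S)\le3\ell. \tag{8}$$

Hence $I(\omega,U_j;S)\le c_T\le Q_T/\kappa_1\le T3^T\ell$, which proves (a).

*The entropy of $Y$.* Fix $0\le j<T$ and write $U_{j+1}=(U_j,X)$. Draw $V$ from the conditional law of $X$ given $(Y,\theta,S,U_j)$, independently of $\omega$ given these four variables. Then $(V,Y,\theta,S,U_j)$ and $(X,Y,\theta,S,U_j)$ have the same law.

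Consider $U^+=(U_j,\theta,V)$. Since $Y$ is a function of $(\omega,\theta)$, we have

$$\begin{aligned}
H(\omega|U^+)&\le u_j-I(Y;V|U_j,\theta)=u_j-(y_j-y_{j+1}),\\
H(\omega|S,U^+)&=v_j-I(Y;V|S,U_j,\theta)=v_j-(z_j-z_{j+1}),\\
I(S;U^+)&=c_j+I(S;\theta|U_j)+I(S;X|U_j,\theta)\le c_j+1+(c_{j+1}-c_j).
\end{aligned}$$

The second line uses the independence of $V$ and $\omega$ given $(Y,\theta,S,U_j)$. The third uses $I(S;\theta|U_j)\le I(S;\theta)\le1$ and $I(S,\theta;X|U_j)=I(S;X|U_j)$. Both facts hold because $\theta$ is independent of $(U_j,X)$ given $S$.

For $j\ge1$, the variable $U^+$ is an extension of $U_{j-1}$, so $F_j(U^+)\ge F_j(U_j)-\kappa_j$. The same inequality holds for $j=0$ because $U_0$ minimizes $F_0$. Therefore

$$\frac jT(y_{j+1}-y_j)+(z_j-z_{j+1})+\kappa_j(c_{j+1}-c_j+2)\ge0.$$

Sum over $0\le j<T$, using $\kappa_j=\kappa_{j+1}/3$ and $2\sum_{j<T}\kappa_j\le1/T$. This gives

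$$\frac1T\sum_{j=1}^{T-1}y_j\le z_0+\frac{Q_T}3+\frac1T.$$

Since $y_0\le\ell$, we get $\langle b\rangle\le Q_T/3+2\ell/T$. Together with (8), this proves (b).

**Lemma 8** (Li and El Gamal [12]) *For finitely valued $\omega$ and $U$, there are a variable $\zeta$ independent of $\omega$ and a function $\Phi$ such that $(\omega,\Phi(\omega,\zeta))$ has the law of $(\omega,U)$ and*

$$H(\Phi(\omega,\zeta)\,|\,\zeta)\le I(\omega;U)+\log(I(\omega;U)+1)+4.$$

**Proof of Property 3** Let $T=\lceil\gamma^{-3}\rceil$ and $s=\gamma^2$. Fix the table and $\lambda$, and take the hints of Property 2.

*Step 1: the hints do not overfit.* Define

$$y_j=H(Y|U_j,\theta)=e+b_j,\qquad y_j'=H(Y'|U_j,\theta),\qquad\bar y_j=\frac1{2m}\sum_{i,h}H(\mathcal C_{i,h}(\omega)|U_j).$$

Let $d_i$ be as in Lemma 7, for $O=(\omega,U_j)$. The two conditional laws of $O$ are mixtures with a common component of weight $1-d_i$. Revealing which component was used lowers a conditional entropy by between 0 and 1 bit. Hence

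$$\big|H(\mathcal C_{i,h}(\omega)|U_j,J_i=0)-H(\mathcal C_{i,h}(\omega)|U_j,J_i=1)\big|\le d_i\ell+1.$$

Average this over $(i,h)$. Revealing $J_i$ also costs at most one bit, so $\bar y_j\le\frac12(y_j+y_j')+1$. With Lemma 7 and Property 2(a), we obtain

$$y_j'\le y_j+\tau,\qquad\bar y_j\le y_j+\tau,\qquad\text{where }\tau=\ell\sqrt{2T3^T\ell/m}+2. \tag{9}$$

*Step 2: the hints are not much better than the optimum.* Let $\phi(\mu)$ be the minimum of (3) with weight $\mu$ in place of $\lambda$, averaged over $J$. It depends only on the table, and it is concave, non-decreasing and $\ell$-Lipschitz. Using $\widehat{\mathcal W}_J$ as a competitor gives

$$\phi(\lambda)=I(\omega;S)+\lambda e,\qquad\phi(\mu)\le\phi(\lambda)+(\mu-\lambda)e. \tag{10}$$

Apply Lemma 8 to $(\omega,U_j)$, and put $\rho_j=\log(I(\omega;U_j)+1)+4$. Each value of $\zeta$ defines a clustering $\Phi(\cdot,\zeta)$ that does not depend on $J$. On average over $\zeta$, its entropy is at most $I(\omega;U_j)+\rho_j$. The conditional entropy of $\mathcal C_{i,h}$ given it is on average at most $H(\mathcal C_{i,h}(\omega)|U_j)$.

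Use these clusterings as competitors. Since $I(\omega;U_j)=I(\omega;S)-a_j$, (9) and (10) give, for $0\le\mu\le3$,

$$\phi(\mu)\le\phi(\lambda)+(\mu-\lambda)e+\mu b_j-a_j+\rho_j+3\tau. \tag{11}$$

Moreover, $\langle a\rangle\ge0$ and the concavity of the logarithm give $\langle\rho\rangle\le\log(3\ell+1)+4$.

*Step 3: the hints are close to the fitted clustering.* Let

$$\Gamma=2\phi(\lambda)-\phi(\lambda+s)-\phi(\lambda-s)\ge0.$$

Applying (10) at $\lambda\mp s$ gives $\phi(\lambda\pm s)\ge\phi(\lambda)\pm se-\Gamma$. Compare this with (11) at $\mu=\lambda\pm s$. With $r_j=\Gamma+\rho_j+3\tau$, we get

$$s|b_j|\le\lambda b_j-a_j+r_j. \tag{12}$$

Put $\xi=6\ell/T+\langle r\rangle$. Property 2(b) and $\lambda\le3$ give $\langle\lambda b-a\rangle\le6\ell/T$. Hence $\langle|b|\rangle\le\xi/s$.

By (12), the positive part of $a_j$ is at most $3|b_j|+r_j$, so its average is at most $4\xi/s$. Since $\langle a\rangle\ge0$, we have $\langle|a|\rangle\le8\xi/s$. Property 2(c) then gives $\langle p\rangle\le16\xi/s$.

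For every $j$,

$$e'=H(Y'|S,U_j,\theta)+I(Y';U_j|S,\theta)\le y_j'+p_j\le e+b_j+\tau+p_j.$$

Averaging over $j$ yields

$$e'-e\le18\,\xi/s. \tag{13}$$

*Step 4: averaging over $\lambda$.* The function $G(\mu)=\phi(\mu+s)-\phi(\mu)$ takes values in $[0,s\ell]$, and $\Gamma=G(\lambda-s)-G(\lambda)$. Therefore

$$\int_2^{2+\gamma}\Gamma\,d\lambda\le\int_{2-s}^2G(\mu)\,d\mu\le s^2\ell,$$

so $\mathbb E\,\Gamma\le\gamma^3\ell$. For $\alpha$ large enough we have $m\ge2T3^T\gamma^{-6}\ell$, and so $\tau\le\gamma^3\ell+2$. Altogether,

$$\mathbb E\,\xi\le10\gamma^3\ell+\log(3\ell+1)+10.$$

If $\log(3\ell+1)+10\le\gamma^3\ell$, then (13) gives $\mathbb E(e'-e)\le198\gamma\ell$, and (6) finishes the proof.

Otherwise $\ell=O(\gamma^{-3}\log(1/\gamma))$. For $\alpha$ large enough we then have $m\ge18\gamma^{-3}K\ell$, and Property 1 applies.

**Proof of Property 4** The pair $(\mathcal P,\mathcal L)$ determines $\omega$, so

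$$H(\mathcal P|\mathcal W)+H(\mathcal L|\mathcal W)=H(\omega|\mathcal W)+I(\mathcal P;\mathcal L|\mathcal W).$$

For a test $\mathcal Z$ we have $H(\mathcal Z|\mathcal W)=H(\omega|\mathcal W)-H(\omega|\mathcal Z,\mathcal W)$. Substituting in (2) gives

$$R(\mathcal W)=R_0+\tfrac23I(\mathcal P;\mathcal L|\mathcal W)-\tfrac13\,\mathbb E_{i,\psi}H(\omega|\mathcal Z_{i,\psi},\mathcal W), \tag{14}$$

where $R_0=\log n-\mathbb E\,H(\mathcal C)$. Every test has entropy $\log n-M'\log q$, so $R_0$ does not depend on $\sigma$.

On each $B\in\mathcal M_i$, a test leaves one degree of freedom, namely a common shift of the values $f_{v_j}^{\psi_j}$. The label of $\mathcal W_\beta$ determines this shift if $\beta$ differs from $\psi$ on $B$, and leaves it free otherwise. Thus

$$\text{every cluster of the meet }\mathcal Z_{i,\psi}\times\mathcal W_\beta\text{ has }q^{\nu_{i,\psi}(\beta)}\text{ points.} \tag{15}$$

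Given $\mathcal W_\beta$, the positions are independent, and at each position either $P_v$ or $L_v$ is known. So $I(\mathcal P;\mathcal L|\mathcal W_\beta)=0$, and (4) follows.

Now let $\mathcal W$ be arbitrary. Let $\mathcal P'=(P_v')_v$ be an independent copy of $\mathcal P$ given $(\mathcal L,\mathcal W)$. Then $P_v'$ also lies on $L_v$. Set $\beta_v=1$ if $P_v\ne P_v'$ and $\beta_v=0$ otherwise, and let $V=(\beta,\mathcal W_\beta(\omega))$.

Two distinct points determine a line, so $V$ is a function of $(\mathcal P,\mathcal P')$. By conditional independence,

$$I(V;\mathcal L|\mathcal W)\le I(\mathcal P,\mathcal P';\mathcal L|\mathcal W)\le2I(\mathcal P;\mathcal L|\mathcal W).$$

Given $(\beta,\mathcal L)$, the variable $V$ is a function of $\mathcal P$, and also a function of $\mathcal P'$. Hence

$$H(V|\mathcal L,\mathcal W)\le H(\beta)+I(\mathcal P;\mathcal P'|\beta,\mathcal L,\mathcal W)\le2H(\beta)+I(\mathcal P;\mathcal P'|\mathcal L,\mathcal W)\le2M.$$

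Adding the two bounds gives $H(V|\mathcal W)\le2I(\mathcal P;\mathcal L|\mathcal W)+2M$. With (15),

$$\begin{aligned}
H(\omega|\mathcal Z_{i,\psi},\mathcal W)&\le H(V|\mathcal W)+H(\omega|\mathcal Z_{i,\psi},V)\\
&\le2I(\mathcal P;\mathcal L|\mathcal W)+2M+\mathbb E_\beta\,\nu_{i,\psi}(\beta)\log q.
\end{aligned}$$

When this is substituted in (14), the mutual information cancels and (5) remains.

**Proof of Property 5** Fix a prime $q$ with $\log q\ge2^{t+2}/(\eta\delta)$, and let $\alpha_0=3\log q$. Repeating a code preserves $t,\delta,\eta$. After repeating it as often as possible, we may assume that $n=q^{3M}$ satisfies $\sqrt K\le n\le K$. Every $\pi_\sigma$ is then a $K$-ensemble.

Choose $\sigma$ uniformly. A set $B\in\mathcal M_i$ on which the codeword has parity $\sigma_i$ matches $\psi$ with probability $2^{1-t}$. Therefore

$$\mathbb E\,\nu_{i,\psi}(\mathrm{Enc}(\sigma))\ge(1+2\eta)2^{-t}M'. \tag{16}$$

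Consider a rule with $m\le\eta k$ draws. Let $\beta$ be the random labeling that Property 4 assigns to its output. The draws depend on $\sigma$ only through a random set of at most $m$ indices, chosen independently of $\sigma$.

Take a new test $(i,\psi)$. With probability at least $1-\eta$, the index $i$ lies outside that set. In this case $\psi$ is uniform on $\{0,1\}^t$ and independent of $\beta$, so each $B\in\mathcal M_i$ matches with probability $2^{-t}$. In the remaining case, each $B$ matches with probability at most $2^{1-t}$. Hence

$$\mathbb E\,\nu_{i,\psi}(\beta)\le(1+\eta)2^{-t}M'. \tag{17}$$

Since $R^*\le R(\mathcal W_{\mathrm{Enc}(\sigma)})$, formulas (4), (5), (16) and (17) give

$$\mathbb E\big[R(\widehat{\mathcal W})-R^*\big]\ge\frac{\eta\delta2^{-t}}3M\log q-\frac23M\ge\frac{\eta\delta2^{-t}}6M\log q\ge\frac{\eta\delta2^{-t}}{36}\log K.$$

The last quantity exceeds $\epsilon_0\log K$, so some $\sigma$ has the required property. The bound on the ratio follows from $R^*\le\log K$.

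**Proof of Property 6** For (a), index the positions by $v\in\{0,1\}^k$ and let $\mathrm{Enc}(\sigma)_v=\bigoplus_i\sigma_iv_i$. Let $\mathcal M_i$ pair the positions that differ only in bit $i$. This is a $(2,\frac12,\frac12)$-code of length $2^k$, for which $\epsilon_0=1/640$. Apply Property 5 with $k=\lfloor\log(\alpha_0^{-1}\log K)\rfloor$.

For (b), Efremenko [8, section 4] constructs binary 3-query locally decodable codes, with constant noise rate and advantage, of length $\exp\exp O(\sqrt{\log k\log\log k})$. Their normal forms have $\log M\le k^{o(1)}$. For fixed $c>0$, take $k=\lceil(\log\log K)^{c+1}\rceil$. Then $\alpha_0M\le\log K$ for large $K$, and Property 5 applies.

For (c), put the code in normal form, with length $M$, and take $K=2^{\lceil\alpha_0M\rceil}$. Property 5 gives $\eta k<m(K,\epsilon_0)=O(M^c)$.
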